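# Approximating Ontology-Mediated Queries with Frontier-Guarded Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Haga, Lutz, Sabellek, and Wolter approximate an ontology-mediated query (OMQ) by replacing its $\mathcal{ALCI}$-ontology with the implied frontier-one TGDs whose bodies and heads have bounded treewidth, and they obtain PTime data complexity. We extend this result to frontier-guarded TGDs with bodies of bounded generalized hypertree width and *arbitrary* heads. The original ontology may be formulated in $\mathcal{ALCHI}$ or by frontier-guarded disjunctive TGDs, with all relations unary or binary. We determine the combined complexity of these approximations, and of the frontier-one approximations for every width of the heads. In contrast, any fixed bound on the treewidth of the heads makes frontier-guarded approximation undecidable for some fixed $\mathcal{ALCI}$-OMQ. This refutes a conjecture of Haga et al. We also prove a second conjecture of theirs: relaxing the database to bounded treewidth, or to trees, is 2ExpTime-complete already for $\mathcal{ALC}$ and conjunctive queries.

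## 1 Introduction

Answering a query under an ontology written in a description logic (DL) such as $\mathcal{ALC}$ or $\mathcal{ALCI}$ is coNP-hard in data complexity. Haga et al. (2021) proposed two ways to trade completeness for tractability. *Ontology relaxing* approximation keeps only those consequences of the ontology that belong to a chosen Horn language. *Database relaxing* approximation keeps only those answers that are witnessed by a tree-like homomorphic preimage of the database.

Their most general tractability result for ontology relaxing approximation, Theorem 4 of that paper, concerns tuple-generating dependencies (TGDs) subject to three restrictions. The body has bounded treewidth. Body and head share at most one variable. The head decomposes into bags of bounded size that overlap in at most one variable. For $\mathcal{ALCI}$-ontologies, evaluation is then in PTime in data complexity, ExpTime-complete in combined complexity, and fixed-parameter tractable (FPT) for queries of bounded treewidth. Haga et al. show that the bodies cannot be left unrestricted, and conjecture that their results carry over to frontier-guarded TGDs. This paper examines the other two restrictions.

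In Section 3, we drop the restriction on heads, admit guarded frontiers, and require only that bodies have bounded generalized hypertree width. The resulting approximations find answers that all frontier-one approximations miss. They nevertheless have PTime data complexity, are FPT for queries of bounded treewidth, and take linear time in the data for acyclic bodies and tree queries. This holds even when the original ontology consists of frontier-guarded disjunctive TGDs over unary and binary relations. For the TGDs of Haga et al. and DL ontologies, our algorithm is simultaneously single exponential in the OMQ and polynomial in the data on queries of bounded treewidth. For all other widths of the heads of frontier-one TGDs, and for our new classes, the combined complexity is 2ExpTime-complete, already for $\mathcal{ALC}$.

Section 4 proves this lower bound by a reduction that also applies to database relaxing approximation. For $\mathcal{ALC}$ and conjunctive queries (CQs), Haga et al. left a gap between ExpSpace and 2ExpTime in the case of trees. In the case of bounded treewidth, they conjectured 2ExpTime-hardness for unions of CQs (UCQs). We obtain 2ExpTime-hardness for CQs in both cases.

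In Section 5, we show that admitting guarded frontiers while *keeping* a bound on the treewidth of heads leads to undecidability, even for a fixed $\mathcal{ALCI}$-OMQ. The conjectured generalization thus fails, although its TGD classes lie between two classes that give PTime data complexity. The appendices contain all deferred proofs.

**Related work.** The notions of approximation, and the plan of combining an unraveling with a careful chase, are due to Haga et al. (2021). For frontier-one TGDs and $\mathcal{ALCI}$, PTime data complexity with large heads is implicit in their Theorem 4 and Proposition 3. Their Proposition 2 gives 2ExpTime-hardness for $\mathcal{ALCI}$ and some unspecified width of heads. Our unraveling for hypertree width corresponds to the cover game of Chen and Dalmau (2005), which Barceló, Romero, and Zeume (2018) use to approximate CQs. Exact query answering under frontier-guarded disjunctive TGDs is studied by Bourhis et al. (2016).

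Our lower bounds start from a variant of the reduction of Lutz (2008) for $\mathcal{ALCI}$. Related reductions are known for $\mathcal{ALC}$ with self-loops (Bednarczyk and Rudolph 2022) and for containment of monadic Datalog in CQs of treewidth two (Amarilli et al. 2017). Our undecidability proof exploits products of infinite tree models, a source of undecidability known from Botoeva et al. (2019) and Funk et al. (2019).

## 2 Preliminaries

**Structures and Queries.** All relation symbols are unary (*concept names*) or binary (*role names*). A *role* is a role name $r$ or its inverse $r^-$. Atoms $\top(x)$ are allowed and hold for every element. We identify finite structures with sets of facts and with conjunctions of atoms. A *database* is a finite nonempty structure. A *tree* is a structure whose underlying undirected graph has no cycles, loops, or multiple edges. A *match* of a CQ is a homomorphism from it, and a *bELIQ* is a connected tree CQ with at most one answer variable.

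An *FO-ontology* is a finite set of first-order sentences without equality, constants, or function symbols. We write $\mathcal D,\mathcal O\models q(\bar a)$ if $q(\bar a)$ holds in all models of $\mathcal O$ that contain $\mathcal D$, and use the same notation for infinite $\mathcal D$ and $\mathcal O$. As equality is absent, it is immaterial whether distinct constants denote distinct elements, so compactness applies.

An *OMQ* $Q=(\mathcal O,\Sigma,q)$ consists of an ontology, a data signature $\Sigma\subseteq\mathrm{sig}(\mathcal O)\cup\mathrm{sig}(q)$, and a UCQ. The OMQs with ontology in $\mathcal L$ and query in $\mathcal Q$ form the language $(\mathcal L,\mathcal Q)$. Size is denoted by $\|\cdot\|$, and FPT refers to the parameter $\|Q\|$.

**Width.** A set of elements of a structure is *guarded* if it has at most one element or equals $\{a,b\}$ for a fact $r(a,b)$. A structure has *treewidth* $(\ell,k)$ if it has a tree decomposition whose bags have size at most $k$ and pairwise share at most $\ell$ elements. It has *generalized hypertree width* at most $k$ if it has a tree decomposition in which every bag is contained in a union of $k$ guarded sets.

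**Rules.** A *disjunctive TGD* is a universally quantified rule
$$\varphi(\bar x,\bar y)\to\textstyle\bigvee_i\exists\bar z_i\,\psi_i(\bar x,\bar z_i),$$
where $\varphi$ and the $\psi_i$ are conjunctions of atoms. It is a *TGD* if it has at most one disjunct, the empty disjunction being $\bot$. It is *frontier-one* if its *frontier* $\bar x$ has at most one variable, and *frontier-guarded* if $\bar x$ is guarded in $\varphi$. Finite sets of frontier-guarded disjunctive TGDs are called *DFG-ontologies*.

We use three families of TGD classes. All variables count towards width, and the head $\bot$ is always allowed.

- $\mathrm{F1}(\ell,k,\ell',k')$ contains the frontier-one TGDs with body of treewidth $(\ell,k)$ and head of treewidth $(\ell',k')$.
- $\mathrm{FG}(\ell,k,\ell',k')$ is defined likewise with frontier-guarded TGDs.
- $\mathrm{FG}_k$, for $k\ge1$, contains the frontier-guarded TGDs with body of generalized hypertree width at most $k$ and arbitrary head.

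In the first two, $1\le\ell<k<\omega$, and either $1\le\ell'<k'\le\omega$ or $\ell'=k'=\omega$. The value $\omega$ means that there is no bound. Clearly,
$$\mathrm{F1}(\ell,k,\ell',k')\subseteq\mathrm{FG}(\ell,k,\ell',k')\subseteq\mathrm{FG}_k.$$

For a set $\Omega$ of TGDs, the *chase* is a sequence $\mathcal D=\mathcal J_0\subseteq\mathcal J_1\subseteq\cdots$. Each step takes a match of a body and adds a copy of the head, with fresh elements for the existential variables. Every match is eventually treated. It is standard that $\mathcal D$ is satisfiable w.r.t. $\Omega$ iff no TGD with head $\bot$ ever becomes applicable. In that case, $\mathcal D,\Omega\models q(\bar a)$ iff $\mathcal J_i\models q(\bar a)$ for some $i$.

**Description Logics.** We use the usual syntax and semantics of $\mathcal{ALC}$, of its extension $\mathcal{ALCI}$ by inverse roles, and of the further extension $\mathcal{ALCHI}$ by role inclusions. With fresh concept names, concept inclusions (CIs) can be brought in polynomial time into the *normal forms*
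$$A_1\sqcap\dots\sqcap A_i\sqsubseteq B_1\sqcup\dots\sqcup B_j,\qquad A\sqsubseteq\forall R.B,\qquad A\sqsubseteq\exists R.B.$$
The models of the original ontology are the reducts of the models of the new one. A normalized $\mathcal{ALCHI}$-ontology is a DFG-ontology with at most two variables per rule.

**Approximation.** For a TGD class $\Lambda$, let $\mathcal O_\Lambda$ be the set of all TGDs in $\Lambda$ that $\mathcal O$ implies. *$\Lambda$-ontology relaxing OMQ evaluation* asks, given $Q$, $\mathcal D$, and $\bar a$, whether $\mathcal D,\mathcal O_\Lambda\models q(\bar a)$.

*Tree-database relaxing* and *$\ell,k$-database relaxing OMQ evaluation* ask whether $\mathcal T,\mathcal O\models q(\bar b)$ for some database $\mathcal T$ with a homomorphism to $\mathcal D$ that maps $\bar b$ to $\bar a$. After removal of $\bar b$, the database $\mathcal T$ must be a tree or have treewidth $(\ell,k)$, respectively.

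## 3 TGD-Ontology Relaxing Approximation

Guarded frontiers yield additional answers, even for $\mathcal{ALC}$.

**Example 1.** Let $\mathcal O=\{\top\sqsubseteq B\sqcup\forall t.B\}$ and $q(x,y)=\exists z\,r(x,z)\wedge B(z)\wedge r(z,y)$, and let
$$\mathcal D=\{t(a,b),r(a,a),r(a,b),r(b,b)\}.$$
Then $\mathcal O$ implies the $\mathrm{FG}_1$-TGD
$$t(x,y)\wedge r(x,x)\wedge r(x,y)\wedge r(y,y)\to q(x,y),$$
which gives the answer $(a,b)$. No set of frontier-one consequences of $\mathcal O$ does so. Its chase derives neither $B(a)$ nor $B(b)$, and it creates no element adjacent to both $a$ and $b$.

We can now state our main theorem.

**Theorem 1.** *Let $\mathcal L\in\{\mathcal{ALC},\mathcal{ALCI},\mathcal{ALCHI},\mathrm{DFG}\}$, and fix a class $\Lambda$ of the form $\mathrm{FG}_k$ or $\mathrm{F1}(\ell,k,\ell',k')$. Then $\Lambda$-ontology relaxing OMQ evaluation in $(\mathcal L,\mathrm{UCQ})$ has the following complexity.*

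1. *It is in PTime in data complexity, and FPT for UCQs of bounded treewidth. For $\Lambda=\mathrm{FG}_1$ and bELIQs, it is in linear time in data complexity.*
2. *If $\Lambda=\mathrm{F1}(\ell,k,1,k')$ with $k'<\omega$ and $\mathcal L\ne\mathrm{DFG}$, it is ExpTime-complete in combined complexity. For UCQs of bounded treewidth, it then takes time $2^{\mathrm{poly}(\|Q\|)}\cdot\mathrm{poly}(\|\mathcal D\|)$.*
3. *In all other cases, it is 2ExpTime-complete in combined complexity. Hardness holds for Boolean CQs of treewidth $(2,3)$.*

The lower bound in Point 2 is part of Theorem 4 of Haga et al. (2021), and the one in Point 3 is proved in Section 4. Here we prove the upper bounds. Fix a database $\mathcal D$ and define *ports* and *blocks* as follows.

- For $\Lambda=\mathrm{F1}(\ell,k,\ell',k')$, ports are sets of at most one element, and blocks are sets of at most $k$ elements.
- For $\Lambda=\mathrm{FG}_k$, ports are guarded sets, and blocks are unions of $k$ guarded sets. In this case we put $\ell=2k$.

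Thus $\mathcal D$ has $O(\|\mathcal D\|)$ ports and $O(\|\mathcal D\|^k)$ blocks. Every port is a block of size at most $\ell$.

The *unraveling* $\mathcal U$ of $\mathcal D$ is built together with a tree decomposition whose bags are copies of blocks. The root bag is empty. A node whose bag $\beta$ is a copy of $B$ has one child for every block $B'$ and every $S\subseteq B\cap B'$ with $|S|\le\ell$. The child's bag consists of the copy of $S$ in $\beta$ and fresh copies of the elements of $B'\setminus S$. Every bag that is a copy of $B$ carries a copy of $\mathcal D|_B$.

The map $\pi$ from copies to originals is a homomorphism $\mathcal U\to\mathcal D$. By construction:

**(E)** If $W$ is a subset of a bag, $|W|\le\ell$, and $\pi(W)$ is contained in a block $B'$, then $W$ is contained in a bag that is a copy of $B'$.

In particular, the ports of $\mathcal U$ are exactly the bags that are copies of ports of $\mathcal D$. A *copy of a port* always means such a bag.

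A *piece* at a port $X$ of $\mathcal D$ is a finite structure $P$ whose domain consists of $X$ and fresh elements. If $\Lambda=\mathrm{F1}(\ell,k,\ell',k')$, it must also have treewidth $(\ell',k')$. The piece is *certain* if for every copy $X'$ of $X$ and every model $\mathcal I$ of $\mathcal U$ and $\mathcal O$, some homomorphism $P\to\mathcal I$ sends each element of $X$ to its copy in $X'$. It is *small* if it uses only symbols of $q$ and has at most $|\mathrm{var}(q)|$ fresh elements.

The *careful chase* $\mathcal D'$ is obtained by adding to $\mathcal D$, at every port, one copy of each small certain piece. The copies have pairwise disjoint sets of fresh elements.

**Lemma 1.** *Let $\mathcal O$ be any FO-ontology.*

1. *$\mathcal D$ is satisfiable w.r.t. $\mathcal O_\Lambda$ iff $\mathcal U$ is satisfiable w.r.t. $\mathcal O$.*
2. *If this is the case, then $\mathcal D,\mathcal O_\Lambda\models q(\bar a)$ iff $\mathcal D'\models q(\bar a)$.*

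This lemma is the reason for using hypertree width. An element that the chase creates at an edge of $\mathcal D$ depends on both endpoints. A bag of $k$ variables may therefore depend on $2k$ constants, but only on $k$ guarded sets.

The next lemma allows us to recognize certain pieces.

**Lemma 2.** *Let $\Theta$ be a DFG-ontology with at most $m\ge2$ variables per rule. For a port $X$ of $\mathcal D$ and a set $Z$ of unary $\mathrm{sig}(\Theta)$-facts over $X$, let $Z'$ be the copy of $Z$ on a copy $X'$ of $X$. Whether $\mathcal U\cup Z'$ is satisfiable w.r.t. $\Theta$ does not depend on $X'$. It can be decided for all $X$ and $Z$ together in time*
$$2^{\mathrm{poly}(\|\Theta\|)\cdot m^{O(m)}}\cdot\|\mathcal D\|^k.$$

**Proof of the upper bounds in Theorem 1.** Normalizing a DL ontology affects neither the satisfiability of $\mathcal U$ nor the certainty of small pieces. We may thus test both using a DFG-ontology $\mathcal O$. First test satisfiability of $\mathcal U$ by Lemma 2, and answer 'yes' if the test fails.

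Otherwise we compute $\mathcal D'$. Replacing the port elements by variables $x_1,\dots,x_j$, where $j\le2$, leaves $2^{\mathrm{poly}(\|q\|)}$ small pieces up to isomorphism. For each such $P$, let
$$P^*=P\wedge M_1(x_1)\wedge\dots\wedge M_j(x_j),$$
with fresh concept names $M_i$. Then $P$ is certain at $\{a_1,\dots,a_j\}$ iff $\mathcal U$, extended by a copy of $\{M_1(a_1),\dots,M_j(a_j)\}$, is unsatisfiable w.r.t. $\mathcal O\cup\{P^*\to\bot\}$. One application of Lemma 2 per piece therefore computes $\mathcal D'$ in time $2^{2^{\mathrm{poly}(\|Q\|)}}\cdot\|\mathcal D\|^k$.

Under the assumptions of Point 2, we can keep $m$ constant by the usual rolling-up technique. A piece is certain iff all its connected components are, where components without the port element are pieces at $\emptyset$. So let $P^*$ be connected. Take a rooted $(1,k')$-decomposition of it in which every non-root bag $V_t$ shares exactly one variable $x_t$ with its parent. With fresh concept names $E_t$, replace $P^*\to\bot$ by the rules
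$$P^*|_{V_t}\wedge\bigwedge_{u\text{ child of }t}E_u(x_u)\ \to\ E_t(x_t),$$
using the head $\bot$ at the root. A structure can be expanded to a model of these rules iff it has no match of $P^*$. All rules, including those of $\mathcal O$, now have at most $k'$ variables. Computing $\mathcal D'$ thus takes time $2^{\mathrm{poly}(\|Q\|)}\cdot\|\mathcal D\|^k$.

Finally, test whether $\mathcal D'\models q(\bar a)$. This is correct by Lemma 1. We have $\|\mathcal D'\|\le2^{\mathrm{poly}(\|q\|)}\cdot\|\mathcal D\|$, and the test takes time $\|\mathcal D'\|^{O(\|q\|)}$. By standard dynamic programming, it takes polynomial time if $q$ has bounded treewidth, and time $O(\|q\|\cdot\|\mathcal D'\|)$ if $q$ is a bELIQ. All upper bounds follow. ∎

## 4 Database Relaxing Approximation and Lower Bounds

Exact evaluation in $(\mathcal{ALC},\mathrm{UCQ})$ is ExpTime-complete (Lutz 2008). Relaxing the database costs a further exponential, even for CQs. In particular, Conjecture 1 of Haga et al. (2021) holds.

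**Theorem 2.** *Let $1\le\ell<k<\omega$. Tree-database relaxing and $\ell,k$-database relaxing OMQ evaluation are 2ExpTime-complete in $(\mathcal{ALC},\mathrm{CQ})$ and in $(\mathcal{ALC},\mathrm{UCQ})$. Hardness holds for Boolean CQs of treewidth $(2,3)$.*

Both problems are in 2ExpTime even for $(\mathcal{ALCI},\mathrm{UCQ})$, by Theorems 2 and 6 of Haga et al. For hardness, we use the following form of the result of Lutz (2008). We include a proof because the precise width matters for Theorem 1.

**Lemma 3.** *It is 2ExpTime-hard to decide whether $\{A_0(a)\},\mathcal O\models q$, given an $\mathcal{ALCI}$-ontology $\mathcal O$ and a Boolean CQ $q$ of treewidth $(2,3)$.*

The new step is to eliminate inverse roles. We use a subdivided clique as the database and let each element choose its existential witnesses among its neighbors. If the clique is large enough, then on every preimage of bounded treewidth these choices can be made without conflict.

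**Lemma 4.** *Fix $w\ge2$. From $\mathcal O$, $A_0$, and $q$ as in Lemma 3, one can compute in polynomial time an $\mathcal{ALC}$-ontology $\mathcal O'$, a Boolean CQ $q'$ of treewidth $(2,3)$, and a database $\mathcal D$ with the following properties.*

1. *If $\{A_0(a)\},\mathcal O\models q$, then $\mathcal T,\mathcal O'\models q'$ for some tree database $\mathcal T$ that maps homomorphically to $\mathcal D$.*
2. *Otherwise, $\mathcal T,\mathcal O'\not\models q'$ for every database $\mathcal T$ that maps homomorphically to $\mathcal D$ and has a tree decomposition with bags of size at most $w$.*

Theorem 2 follows from Lemmas 3 and 4, with $w=2$ for trees and $w=k$ otherwise.

**Proof of the lower bound in Point 3 of Theorem 1.** Choose $j\ge3$ with $\Lambda\subseteq\mathrm{FG}_j$, and apply Lemma 4 with $w=2j$. Normalize $\mathcal O'$, so that it belongs to each of the four languages $\mathcal L$. Put $\mathcal O''=\mathcal O'\cup\{q'\to\bot\}$.

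Suppose first that $\Lambda$ is not of the form $\mathrm{F1}(\ell,k,1,k')$ with $k'<\omega$. Then it admits tree bodies and heads of treewidth $(2,3)$. In Case 1 of Lemma 4, $\mathcal O'_\Lambda$ contains the TGD $\mathcal T\to q'$ with empty frontier, so $\mathcal D,\mathcal O'_\Lambda\models q'$. In Case 2, compactness shows that the unraveling of $\mathcal D$ for $\mathrm{FG}_j$ is satisfiable w.r.t. $\mathcal O''$. By Lemma 1, $\mathcal D$ is satisfiable w.r.t. $\mathcal O''_{\mathrm{FG}_j}$. This set contains $\mathcal O'_\Lambda$ and $q'\to\bot$, so $\mathcal D,\mathcal O'_\Lambda\not\models q'$.

For the remaining $\Lambda$, Point 3 concerns only $\mathcal L=\mathrm{DFG}$. Use the ontology $\mathcal O''$ and the query $\exists x\,A(x)$ with $A$ fresh. In Case 1, $\mathcal O''_\Lambda$ contains $\mathcal T\to\bot$, so the answer is 'yes'. In Case 2, $\mathcal D$ is satisfiable w.r.t. $\mathcal O''_\Lambda$ and no certain piece uses $A$. By Lemma 1, the answer is 'no'. ∎

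## 5 Frontier-Guarded TGDs with Bounded Heads

The proof of Lemma 1 uses the fact that gluing an admissible head to a piece gives a piece again. This would fail for $\mathrm{FG}(\ell,k,\ell',k')$ with finite $k'$. For instance, gluing a path to the two ends of an edge creates a cycle of unbounded length. No other algorithm can avoid the difficulty.

**Theorem 3.** *Let $1\le\ell'<k'<\omega$. There is a fixed Boolean OMQ $Q\in(\mathcal{ALCI},\mathrm{CQ})$ such that, for all $1\le\ell<k<\omega$, $\mathrm{FG}(\ell,k,\ell',k')$-ontology relaxing evaluation of $Q$ is undecidable. This holds already on tree databases.*

The query is slightly too wide to be a head, so it has to be derived in two steps. The first step creates one of its edges together with some context. The second adds the rest of the query, provided that the context justifies this. Our ontology lets the first step create only contexts that map into each of two infinite paths, and each path tracks one counter of a two-counter machine. The second step is possible exactly if the context describes a halting run.

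The case $\ell'=1$ refutes the conjecture at the end of Section 5 of Haga et al. (2021), with the width of heads measured as in that paper. For $\ell'=1$ and $k'\ge4$, undecidability persists if the guard of a two-variable frontier must be repeated in the head, as we show at the end of Appendix C.

## 6 Conclusion

The table summarizes the complexity of ontology relaxing approximation in $(\mathcal{ALCI},\mathrm{UCQ})$. The first row is due to Haga et al. (2021). The decidable rows also hold for $\mathcal{ALC}$ and $\mathcal{ALCHI}$.

| TGD class | Data | Combined |
|---|---|---|
| $\mathrm{F1}(\ell,k,1,k')$, $k'<\omega$ | in PTime | ExpTime-complete |
| $\mathrm{F1}(\ell,k,\ell',k')$, $\ell'\ge2$ or $k'=\omega$ | in PTime | 2ExpTime-complete |
| $\mathrm{FG}(\ell,k,\ell',k')$, $k'<\omega$ | undecidable | undecidable |
| $\mathrm{FG}_k$ | in PTime | 2ExpTime-complete |

We do not know whether Theorem 3 holds for $\mathcal{ALC}$. We also leave open the classes $\mathrm{FG}(\ell,k,\omega,\omega)$ with $k\ge3$, and TGDs with bodies of bounded width whose frontiers and heads are both unrestricted.

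## A Proofs for Section 3

### A.1 Proof of Lemma 1

The union $\mathcal T$ of the bags in a finite subtree of the decomposition of $\mathcal U$ is an admissible body for $\Lambda$, and $\pi$ maps it to $\mathcal D$. If $\mathcal U$ is unsatisfiable w.r.t. $\mathcal O$, compactness gives such a $\mathcal T$ with $\mathcal T\to\bot$ in $\mathcal O_\Lambda$. Then $\mathcal D$ is unsatisfiable w.r.t. $\mathcal O_\Lambda$.

Similarly, let $P$ be certain at $X$, and choose a copy $X'$ of $X$. Compactness gives such a $\mathcal T$, containing the bag $X'$, for which $\mathcal O$ implies the TGD $\mathcal T\to P$ with frontier $X'$. This TGD is in $\Lambda$. Hence $\mathcal D'$ maps into every model of $\mathcal D$ and $\mathcal O_\Lambda$ by a homomorphism that fixes $\mathcal D$. This proves the 'if' direction of Point 2.

From now on, let $\mathcal U$ be satisfiable w.r.t. $\mathcal O$.

**Claim.** Every stage of the chase of $\mathcal D$ with $\mathcal O_\Lambda$ has the form $\mathcal J=\mathcal D\cup\bigcup_XH_X$, where $X$ ranges over the ports of $\mathcal D$, each $H_X$ is a certain piece at $X$, and these pieces have disjoint sets of fresh elements. No TGD with head $\bot$ is applicable to such a $\mathcal J$.

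Initially, let $H_X$ have domain $X$ and no facts. Now let $\mathcal J$ have the stated form. Define the *support* of an element by $\mathrm{supp}(d)=\{d\}$ for $d$ in $\mathcal D$, and $\mathrm{supp}(d)=Y$ for fresh $d$ in $H_Y$. Extend this to sets by taking unions. Guarded sets of $\mathcal J$ have supports that are guarded in $\mathcal D$. In the frontier-one case, each element has a support of size at most one.

Consider a TGD $\varphi\to\psi$ in $\mathcal O_\Lambda$ with frontier $F$, and a match $h\colon\varphi\to\mathcal J$. Then $X=\mathrm{supp}(h(F))$ is a port and $h(F)$ lies in $H_X$. Indeed, either $h(F)$ lies in $\mathcal D$ and equals $X$, or it contains a fresh element of some $H_Y$. In the latter case it lies in $H_Y$ because it is guarded, and $X=Y$.

Fix a copy $X'$ of $X$ and a model $\mathcal I$ of $\mathcal U$ and $\mathcal O$. For every port $Y$ and every copy $Y'$ of it, choose a homomorphism $f_{Y'}\colon H_Y\to\mathcal I$ that witnesses certainty. We construct a match of $\varphi$ in $\mathcal I$ that agrees with $f_{X'}\circ h$ on $F$.

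Let the bag $\beta$ be a copy of $B$. For elements $d$ of $\mathcal J$ with $\mathrm{supp}(d)\subseteq B$, define $\sigma_\beta(d)$ as follows. If $d$ is in $\mathcal D$, it is the copy of $d$ in $\beta$. If $d$ is fresh in $H_Y$, it is $f_{Y'}(d)$, where $Y'$ is the copy of $Y$ in $\beta$. Thus $\sigma_\beta(d)$ depends only on the copy of $\mathrm{supp}(d)$ in $\beta$. Moreover, $\sigma_\beta$ maps every fact of $\mathcal J$ over its domain to a fact of $\mathcal I$:

- For facts of $\mathcal D$, this is immediate.
- If a fact of $H_Y$ contains a fresh element, then $Y\subseteq B$, and $\sigma_\beta$ agrees on $H_Y$ with some $f_{Y'}$.
- Otherwise, a fact of $H_Y$ is over $Y\cap B$. By (E), the copy of $Y\cap B$ in $\beta$ extends to a copy $Y'$ of $Y$, and $\sigma_\beta$ agrees with $f_{Y'}$ on $Y\cap B$.

Take a tree decomposition $(V_t)_t$ of $\varphi$ that witnesses its admissibility. Attach a new root with bag $F$ to a node whose bag contains $F$. By the properties of supports, each set $\mathrm{supp}(h(V_t))$ is contained in a block $B_t$. At the root we take $B_t=X$.

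We choose bags $\beta_t$ of $\mathcal U$ that are copies of $B_t$, top-down, starting with $X'$. For a child $t$ of $s$, let $W$ be the copy of $\mathrm{supp}(h(V_s\cap V_t))$ in $\beta_s$. Then $|W|\le\ell$: in the frontier-one case because $|V_s\cap V_t|\le\ell$, and otherwise because $|\beta_s|\le2k$. By (E), we can choose $\beta_t\supseteq W$. The maps $\sigma_{\beta_t}\circ h|_{V_t}$ agree on the intersections of adjacent bags, so their union is the desired match.

Since $\mathcal I$ satisfies the TGD, $\psi$ is not $\bot$, and $f_{X'}$ extends to the structure $H_X^+$ obtained by adding the new copy of $\psi$ to $H_X$. This structure is a piece, because gluing two structures in at most one element preserves treewidth $(\ell',k')$. As $X'$ and $\mathcal I$ were arbitrary, $H_X^+$ is certain. This proves the claim, and with it Point 1.

Finally, suppose that $\mathcal D,\mathcal O_\Lambda\models q(\bar a)$. Then a CQ in $q$ has a match witnessing this in some stage $\mathcal J$. Restrict each $H_X$ to the symbols of $q$, and to $X$ together with the fresh elements used by the match. The results are small certain pieces, so $\mathcal D'\models q(\bar a)$. ∎

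### A.2 Proof of Lemma 2

We use the standard method of mosaic elimination. Facts whose symbol does not occur in $\Theta$ are irrelevant to satisfiability and are ignored.

**Normalization.** Consider a rule $\varphi(\bar x,\bar y)\to\delta(\bar x)$ of $\Theta$. If $\bar x$ is empty, add a dummy frontier variable. Let $\alpha(\bar x)$ be $\top(x)$ if $\bar x=x$, and a body atom that contains both frontier variables otherwise. With a fresh symbol $N$, replace the rule by

- the *local rule* $\alpha(\bar x)\to N(\bar x)\vee\delta(\bar x)$, and
- the *forbidden* Boolean CQ $\exists\bar x\bar y\,(\varphi\wedge N(\bar x))$.

A structure satisfies $\Theta$ iff it has an expansion that satisfies all local rules and no forbidden CQ. For the 'only if' direction, let $N$ consist of the tuples that satisfy $\alpha\wedge\neg\exists\bar y\,\varphi$.

**Mosaics.** For a forbidden CQ $p$ and $Y\subseteq\mathrm{var}(p)$, let $p_Y$ consist of the atoms that contain a variable from $Y$. Let $\partial Y=\mathrm{var}(p_Y)\setminus Y$. A *statement* over a set $B$ is a triple $(p,Y,g)$ with $g\colon\partial Y\to B$. It is *true* in a structure if $g$ extends to a match of $p_Y$.

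Put $w=\max(2k,m+1)$. A *mosaic* consists of a set $B$ with $|B|\le w$, a set $M$ of facts over $B$, and a set $\Gamma$ of statements over $B$, subject to two conditions.

**(M1)** $\Gamma$ contains no statement $(p,\mathrm{var}(p),\emptyset)$.

**(M2)** Let $Y=Y_0\uplus Y_1\uplus\dots\uplus Y_n$ with $n\ge0$ and $Y_1,\dots,Y_n$ nonempty, and let $g\colon Y_0\cup\partial Y\to B$. Suppose that $\partial Y_i\subseteq Y_0\cup\partial Y$ and $(p,Y_i,g|_{\partial Y_i})\in\Gamma$ for all $i\ge1$. Suppose also that $g$ satisfies in $M$ all atoms of $p_Y$ that have no variable in $Y_1\cup\dots\cup Y_n$. Then $(p,Y,g|_{\partial Y})\in\Gamma$.

The *restriction* of a mosaic to $S\subseteq B$ keeps the facts and statements over $S$. A *data mosaic* is one in which $B$ is a block and $M\supseteq\mathcal D|_B$. A *free mosaic* is one in which $B$ is a subset of a fixed set of $w$ new elements. A set $\mathfrak M$ of data and free mosaics is *closed* if the following conditions hold.

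**(C1)** Let $\mathfrak m\in\mathfrak M$, and let $\bar d$ satisfy the body of a local rule in $\mathfrak m$. Then some free mosaic $\mathfrak n\in\mathfrak M$ has a tuple $\bar e$ that satisfies the head in $\mathfrak n$, such that $\bar d\mapsto\bar e$ is an isomorphism between the restrictions of $\mathfrak m$ to $\bar d$ and of $\mathfrak n$ to $\bar e$.

**(C2)** For every data mosaic in $\mathfrak M$ on $B$, every block $B'$, and every $S\subseteq B\cap B'$ with $|S|\le\ell$, some data mosaic in $\mathfrak M$ on $B'$ has the same restriction to $S$.

Unions of closed sets are closed, so there is a greatest closed set.

**Claim.** $\mathcal U\cup Z'$ is satisfiable w.r.t. $\Theta$ iff the greatest closed set contains a data mosaic on $X$ whose facts include $Z$.

For 'only if', take a model and expand it as above. Every set of at most $w$ elements, with its facts and its true statements, is a mosaic. Condition (M2) holds because the matches of the $p_{Y_i}$ can be combined with $g$. Collect all free mosaics that are isomorphic to these mosaics, and the $\pi$-images of the mosaics on bags of $\mathcal U$. This set satisfies (C1) because the local rules hold, and (C2) by (E). The bag $X'$ supplies the required mosaic.

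For 'if', root the decomposition of $\mathcal U$ at a node with bag $X'$, and put a copy of the given mosaic there. By (C2), we can label the other nodes top-down with copies of data mosaics from the closed set, so that adjacent mosaics have the same restriction to their common elements. Next, for every node and every match of the body of a local rule in its mosaic, attach a child with a copy of the free mosaic provided by (C1). In this copy, $\bar e$ is identified with $\bar d$ and all other elements are new. Repeat this at the new nodes.

Let $\mathcal I$ be the union of the elements and facts of all mosaics in the resulting tree. It contains $\mathcal U\cup Z'$ and satisfies the local rules. The tree is a tree decomposition of $\mathcal I$. Since adjacent mosaics agree, the facts of $\mathcal I$ over a bag are exactly those of its mosaic.

Suppose that $g$ is a match of a forbidden CQ $p$ in $\mathcal I$. For a non-root node $t$, let $Y_t$ contain the variables whose image occurs in the subtree of $t$ but not in the parent's bag. For the root, let $Y_t=\mathrm{var}(p)$. Only finitely many $Y_t$ are nonempty. For non-root $t$, the set $g(\partial Y_t)$ lies both in the bag of $t$ and in that of its parent.

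We show bottom-up that the mosaic at $t$ contains $(p,Y_t,g|_{\partial Y_t})$ whenever $Y_t\ne\emptyset$. The set $Y_t$ is the disjoint union of the sets $Y_u$ for the children $u$ of $t$ and of the set $Y_0$ of those variables in $Y_t$ that are mapped into the bag of $t$. Moreover, $\partial Y_u\subseteq Y_0\cup\partial Y_t$. The statements for the nonempty $Y_u$ belong to the mosaic at $t$, by induction and agreement. So (M2) applies. At the root this contradicts (M1), which proves the claim. Its criterion does not mention $X'$.

**Running time.** There are at most $K=2^{\mathrm{poly}(\|\Theta\|)\cdot m^{O(m)}}$ sets of facts and statements over a given set of at most $w$ elements. Conditions (M1) and (M2) can be checked within this time bound. First delete free mosaics that violate (C1) until none does. This takes time $K^{O(1)}$. Then delete the data mosaics that violate (C1).

To enforce (C2), introduce a propositional variable $D_{\mathfrak m}$, meaning 'deleted', for each remaining data mosaic $\mathfrak m$. Also introduce a variable $D_{S,\rho}$ for each subset $S$ of a block with $|S|\le\ell$ and each set $\rho$ of facts and statements over $S$. For each block $B$, each such $S\subseteq B$ and $\rho$, and each remaining $\mathfrak m$ on $B$, take the Horn clauses
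$$\bigwedge_{\mathfrak n\text{ on }B,\ \mathfrak n|_S=\rho}D_{\mathfrak n}\to D_{S,\rho}\qquad\text{and}\qquad D_{S,\mathfrak m|_S}\to D_{\mathfrak m},$$
where $\mathfrak n$ ranges over the remaining data mosaics. The least model marks exactly those remaining data mosaics that are outside the greatest closed set. The formula has size $K^{O(1)}$ per block, and its least model can be computed in linear time (Dowling and Gallier 1984). ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 3

Alternating exponential space equals 2ExpTime (Chandra, Kozen, and Stockmeyer 1981). Fix an alternating Turing machine with a 2ExpTime-hard word problem that works on $2^n$ cells on inputs of length $n$. We may assume that all its computations halt, and that every non-halting configuration has a first and a second successor.

Write configurations as words of length $2^n$ over an alphabet of size $2^e$, and encode each letter by a unit vector. Configurations then become bit strings of length $2^m$, where $m=n+e$, all with the same number of ones. Hence two of them differ iff at some position the first has 1 and the second has 0.

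For $j\in\{0,1,2\}$ and $\kappa\in\{\exists,\forall,\mathrm{acc}\}$, there is a nondeterministic word automaton $\mathfrak A_{j,\kappa}$ of polynomial size over $\{0,1\}^2$ with the following behavior. It accepts a pair (old, new) of strings of length $2^m$ iff both are configurations, new is of kind $\kappa$, and new is the initial configuration (if $j=0$) or the $j$-th successor of old (if $j>0$). We give these automata disjoint state sets, a single initial state $\iota_{j,\kappa}$, and a single final state $\phi_{j,\kappa}$.

**Quasi-computations.** A *component* of type $(j,\kappa)$ is a complete binary tree of depth $m$ whose root is labeled $G$. Its leaves are called *cells*. A cell with address $b_1\cdots b_m$ has the labels $B_i^{b_i}$, one label $\mathrm{Old}^b$, and one label $\mathrm{New}^{b'}$. The word of pairs $(b,b')$ must be accepted by $\mathfrak A_{j,\kappa}$. Each cell has an additional child, its *shadow*, with the labels $B_i^{1-b_i}$.

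A *quasi-computation* is a possibly infinite tree of components whose top component has $j=0$. A component with $\kappa=\exists$ has one successor, with $j\in\{1,2\}$. One with $\kappa=\forall$ has a successor for each $j\in\{1,2\}$, and an accepting one has none. The root of a component is joined to the root of each successor by a path with two inner nodes, labeled $H_1$ and $H_2$ in this order.

A quasi-computation is *faithful* if the old string of every successor equals the new string of its predecessor. The input is accepted iff a faithful quasi-computation exists.

View a quasi-computation as a structure by replacing each edge $\{d,d'\}$ with $r(d,z),r(d',z)$ for a new $z$. Write $x\sim_i y$ for a path query that consists of $i$ steps along $r\circ r^-$. Between nodes of the tree, it holds iff their distance is at most $i$.

**The ontology.** Abbreviate $\Diamond C=\exists r.\exists r^-.C$ and $\Box C=\forall r.\forall r^-.C$, and let
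$$S_j=\Diamond\Big(H_1\sqcap\Diamond\big(H_2\sqcap\Diamond\textstyle\bigsqcup_\kappa G_{j,\kappa}\big)\Big).$$
The ontology $\mathcal O$ has the following CIs, where $s,t,u$ are states, $0\le h<m$, $1\le i\le m$, and $b\in\{0,1\}$:
$$\begin{aligned}
&A_0\sqsubseteq\textstyle\bigsqcup_\kappa G_{0,\kappa},\qquad G_{j,\kappa}\sqsubseteq G\sqcap Z^0_{\iota_{j,\kappa},\phi_{j,\kappa}},\\
&G_{j,\exists}\sqsubseteq S_1\sqcup S_2,\qquad G_{j,\forall}\sqsubseteq S_1\sqcap S_2,\\
&Z^h_{s,t}\sqsubseteq L_h\sqcap\textstyle\bigsqcup_u\big(\Diamond(Z^{h+1}_{s,u}\sqcap C^0_{h+1})\sqcap\Diamond(Z^{h+1}_{u,t}\sqcap C^1_{h+1})\big),\\
&Z^m_{s,t}\sqsubseteq L_m\sqcap\Diamond L_{m+1}\sqcap\textstyle\bigsqcup_{\text{transitions }(s,(c,c'),t)}(\mathrm{Old}^c\sqcap\mathrm{New}^{c'}),\\
&L_h\sqcap C_i^b\sqsubseteq\Box(L_{h+1}\to C_i^b),\\
&L_m\sqcap C_i^b\sqsubseteq B_i^b\sqcap\Box(L_{m+1}\to B_i^{1-b}).
\end{aligned}$$

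Every quasi-computation expands to a model of $\mathcal O$ with its root in $A_0$. To see this, let $G_{j,\kappa}$ record the type of a component at its root, $L_h$ the depth within the component, and $C_i^b$ the address bits determined so far. For a fixed accepting run, let $Z^h_{s,t}$ record the states before and after the cells below a node of depth $h$.

Conversely, start from an instance of $A_0$ in any model of $\mathcal O$ and repeatedly choose witnesses for the disjunctions and existential restrictions. This yields a quasi-computation with a homomorphism into the model.

**The query.** The Boolean CQ $q$ consists of paths from $x$ to $y$ that share no other variables. The first is
$$\begin{aligned}&\mathrm{New}^1(x),\ x\sim_m g,\ G(g),\ g\sim_1h_1,\ H_1(h_1),\ h_1\sim_1h_2,\\&H_2(h_2),\ h_2\sim_1g',\ G(g'),\ g'\sim_my,\ \mathrm{Old}^0(y).\end{aligned}$$
In a quasi-computation, it says that $x$ is a cell with new bit 0 replaced by 1, that is, a cell labeled $\mathrm{New}^1$, and that $y$ is a cell labeled $\mathrm{Old}^0$ in a successor component. Their distance is then exactly $2m+3$. For all $i\le m$ and $b\in\{0,1\}$, there is a further path
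$$x\sim_1u,\ B_i^b(u),\ u\sim_{2m+4}v,\ B_i^{1-b}(v),\ v\sim_1y.$$
Here $u$ must be $x$ or its shadow, and $v$ must be $y$ or its shadow. The path fails iff both have to be shadows, that is, iff the $i$-th address bits of $x$ and $y$ are $1-b$ and $b$. Together, these paths say that the addresses are equal.

Thus $q$ matches exactly the quasi-computations that are not faithful, and the input is accepted iff $\{A_0(a)\},\mathcal O\not\models q$. This suffices because 2ExpTime is closed under complement.

For a $(2,3)$-decomposition of $q$, take a central bag $\{x,y\}$. For each path $x=z_0,\dots,z_t=y$, attach to it the chain of bags $\{z_i,z_{i+1},y\}$. ∎

### B.2 Proof of Lemma 4

**Construction.** Normalize $\mathcal O$, and let its existential CIs be $A_i\sqsubseteq\exists R_i.B_i$ for $1\le i\le n$. We may assume $n\ge1$. Put $N=2w(n+1)$.

The database $\mathcal D$ has constants $v_c$ for $0\le c\le N$, and constants $e_{c,i,d}$ for $0\le c\le N$, $1\le i\le n$, and $1\le d\le N$ with $d\ne c$. Its facts are $R_i(v_c,e_{c,i,d})$ and $R_i(e_{c,i,d},v_d)$, together with $K_c(v_c)$ and $K_{c,i,d}(e_{c,i,d})$. These concept names are fresh, as are $X$, $Y$, and $P_{c,i,d}$ below.

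The ontology $\mathcal O'$ contains:

1. $K_0\sqsubseteq X\sqcap A_0$;
2. $X\sqcap C\sqsubseteq C'$ for each quantifier-free CI $C\sqsubseteq C'$ of $\mathcal O$;
3. $X\sqcap A\sqsubseteq\forall R.(Y\to\forall R.B)$ for each CI $A\sqsubseteq\forall R.B$ of $\mathcal O$;
4. $X\sqcap A_i\sqcap K_c\sqsubseteq\bigsqcup_dP_{c,i,d}$;
5. $P_{c,i,d}\sqsubseteq\forall R_i.(K_{c,i,d}\to Y)$ and $P_{c,i,d}\sqsubseteq\forall R_i.(K_{c,i,d}\to\forall R_i.(X\sqcap B_i))$.

This is expressible in $\mathcal{ALC}$. Indeed, $C\sqsubseteq\forall r^-.C'$ is equivalent to $\exists r.C\sqsubseteq C'$, and $C\sqsubseteq\forall r^-.(C'\to\forall r^-.C'')$ is equivalent to $\exists r.(C'\sqcap\exists r.C)\sqsubseteq C''$.

To obtain $q'$, add $X(x)$ for each variable $x$ of $q$, and replace each atom $r(x,y)$ with $r(x,z),Y(z),r(z,y)$ for a new $z$. Adding the bags $\{x,z,y\}$ shows that $q'$ has treewidth $(2,3)$.

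**Point 1.** Unfold $\mathcal D$ into a tree $\mathcal T_\infty$, starting from a copy of $v_0$. Each copy of $v_c$ receives, for all $i$ and $d$, a new copy of the path through $e_{c,i,d}$ to $v_d$.

Given a model $\mathcal I'$ of $\mathcal T_\infty$ and $\mathcal O'$, define a structure $\mathcal I$ on those copies of constants $v_c$ that satisfy $X$. Concept names are inherited. A fact $r(x,y)$ holds iff $\mathcal I'\models\exists z\,r(x,z)\wedge Y(z)\wedge r(z,y)$. By 1–5, $\mathcal I$ is a model of $\mathcal O$ in which the root satisfies $A_0$. So $\mathcal I\models q$, and therefore $\mathcal I'\models q'$. By compactness, a finite part $\mathcal T$ of $\mathcal T_\infty$ satisfies $\mathcal T,\mathcal O'\models q'$.

**Point 2.** Let $\mathcal I$ be a model of $\mathcal O$ with $a\in A_0^{\mathcal I}$ and $\mathcal I\not\models q$. For $u\in A_i^{\mathcal I}$, $1\le i\le n$, fix an $R_i$-successor $\mathrm{wit}_i(u)\in B_i^{\mathcal I}$.

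A *state* on $S\subseteq\{0,\dots,N\}$ consists of a partial map $f$ from $S$ to $\mathcal I$ and an *injective* map $p$. The map $p$ assigns a number $p(c,i)\in\{1,\dots,N\}\setminus\{c\}$ to each pair $(c,i)$ with $1\le i\le n$ and $f(c)\in A_i^{\mathcal I}$. We require that

- $f(0)=a$ if $0\in S$, and
- $f(p(c,i))=\mathrm{wit}_i(f(c))$ whenever $p(c,i)\in S$.

States can be restricted to subsets. If $|S|<2w$, a state on $S$ also extends to any $S\cup\{d\}$ with $d\notin S$. Put $f(d)=a$ if $d=0$, and $f(d)=\mathrm{wit}_i(f(c))$ if $d=p(c,i)$. Otherwise leave $f(d)$ undefined. This is unambiguous because $p$ is injective and avoids 0. Then choose the required values $p(d,i)$ to be distinct and outside $S\cup\{d\}\cup\mathrm{ran}(p)$. At most $2w+(2w-1)n$ numbers are excluded, so at least $n$ remain.

Let $h\colon\mathcal T\to\mathcal D$ be a homomorphism, with $\mathcal T$ as in Point 2. Give an element $z$ of $\mathcal T$ the support $\{c\}$ if $h(z)=v_c$, and the support $\{c,d\}$ if $h(z)=e_{c,i,d}$. The support of a bag then has size at most $2w$.

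Assign to each bag a state on its support, top-down. At the root, extend the empty state. At a child, restrict the parent's state to the support of the common elements, and then extend it. By connectedness, each element $z$ obtains a well-defined state $\mathrm{st}(z)$ on its own support. If $x$ is adjacent to $z$ and $h(x)=v_c$, then $\mathrm{st}(x)$ is a restriction of $\mathrm{st}(z)$, because $x$ and $z$ share a bag.

Expand $\mathcal T$ to a structure $\mathcal I'$ as follows. Each element receives the $K$-label of its $h$-image. Suppose that $h(x)=v_c$ and $f(c)$ is defined in $\mathrm{st}(x)$. Then put $g(x)=f(c)$, and label $x$ with $X$, with the concept names of $g(x)$ from $\mathrm{sig}(\mathcal O)\cup\mathrm{sig}(q)\cup\{A_0\}$, and with all $P_{c,i,p(c,i)}$. If $h(z)=e_{c,i,d}$, label $z$ with $Y$ iff $p(c,i)=d$ in $\mathrm{st}(z)$.

Let $z$ satisfy $Y$, with $h(z)=e_{c,i,d}$. All edges at $z$ have the form $R_i(x,z)$ with $h(x)=v_c$, or $R_i(z,y)$ with $h(y)=v_d$. By the second requirement on $\mathrm{st}(z)$, any such $x$ and $y$ satisfy $X$, and $g(y)=\mathrm{wit}_i(g(x))$. Consequently, for every role $R$,
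$$R(x,z),\ Y(z),\ R(z,y)\text{ in }\mathcal I'\quad\text{implies}\quad R(g(x),g(y))\text{ in }\mathcal I.$$
These observations give CIs 3 and 5. CIs 1, 2, and 4 hold by the definition of the labels. Finally, $g$ would turn a match of $q'$ in $\mathcal I'$ into a match of $q$ in $\mathcal I$. Hence $\mathcal T,\mathcal O'\not\models q'$. ∎

## C Proofs for Section 5

We prove Theorem 3. Write $\Lambda=\mathrm{FG}(\ell,k,\ell',k')$.

**The query.** A sufficiently large complete bipartite graph does not have treewidth $(\ell',k')$. Let $G$ be a minimal subgraph with this property, with sides $V_0$ and $V_1$. Then $G$ is connected and has an edge $\{u_0,u_1\}$ with $u_i\in V_i$. Removing this edge leaves a graph of treewidth $(\ell',k')$.

The Boolean CQ $q$ has the vertices of $G$ as variables. Its atoms are $L_v(v)$ for every vertex $v$, and $s(u,v)$ for every edge with $u\in V_0$ and $v\in V_1$.

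**The machine.** There is a two-counter machine for which it is undecidable, given $n$, whether the halting state $\sigma_f$ is reachable from the configuration $(\sigma_0,n,0)$ (Minsky 1967). Its steps depend only on the state and on zero tests, and they change each counter by at most one.

Define the *color* of a number by $\mathrm{col}(0)=*$ and $\mathrm{col}(m)=m\bmod3$ for $m>0$. The color $\gamma$ of $m$ determines the color $\gamma^+$ of $m+1$. Let $\Delta$ be the finite set of tuples
$$(\sigma,\mathrm{col}(m_1),\mathrm{col}(m_2),\sigma',\mathrm{col}(m_1'),\mathrm{col}(m_2'))$$
that arise from steps $(\sigma,m_1,m_2)\vdash(\sigma',m_1',m_2')$. Colors determine zero tests and differences modulo 3. Therefore:

$(\dagger)$ If the tuple of two configurations is in $\Delta$ and $|m_j-m_j'|\le1$ for $j=1,2$, then the second configuration is a successor of the first.

**The ontology.** We reuse $\Diamond$, $\Box$, and $\sim_1$ from Appendix B.1. Let
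$$\begin{aligned}
P&=\exists t^-.(L_{u_0}\sqcap\exists s.L_{u_1}),\\
F_0&=\mathop{\sqcap}_{u\in V_0}L_u\ \sqcap\mathop{\sqcap}_{v\in V_1}\exists s.L_v,\\
F_1&=\forall s.\Big(\mathop{\sqcap}_{v\in V_1}L_v\ \sqcap\mathop{\sqcap}_{u\in V_0}\exists s^-.L_u\Big).
\end{aligned}$$
The ontology $\mathcal O$ has the following CIs, for $j\in\{1,2\}$, all colors $\gamma$, and all $(\sigma,\gamma_1,\gamma_2,\sigma',\gamma_1',\gamma_2')\in\Delta$:

1. $T_{j,\gamma}\sqsubseteq C_{j,\gamma}\sqcap\Diamond T_{j,\gamma^+}\sqcap\mathop{\sqcap}_{\gamma'}C_{3-j,\gamma'}$;
2. $\top\sqsubseteq P\sqcup\forall e.P$;
3. $\top\sqsubseteq F_0\sqcup F_1\sqcup\forall t.N_{\sigma_0}$;
4. $N_\sigma\sqcap C_{1,\gamma_1}\sqcap C_{2,\gamma_2}\sqsubseteq\Box\big((C_{1,\gamma_1'}\sqcap C_{2,\gamma_2'})\to N_{\sigma'}\big)$;
5. $N_{\sigma_f}\sqsubseteq\bot$.

Put $Q=(\mathcal O,\mathrm{sig}(\mathcal O),q)$.

**The databases.** The infinite structure $\mathcal C_n$ has two tracks. For $j\in\{1,2\}$, $m\ge0$, and all colors $\gamma$, it contains
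$$r(c_{j,m},z_{j,m}),\quad r(c_{j,m+1},z_{j,m}),\quad T_{j,\mathrm{col}(m)}(c_{j,m}),\quad C_{j,\mathrm{col}(m)}(c_{j,m}),\quad C_{3-j,\gamma}(c_{j,m}).$$
It also contains $e(b_1,b_2)$, where $b_1=c_{1,n}$ and $b_2=c_{2,0}$. Let $\mathcal D_n$ be its restriction to $b_2$ and the path from $c_{1,0}$ to $b_1$. This is a tree. By CI 1, every homomorphism from $\mathcal D_n$ to a model of $\mathcal O$ extends to $\mathcal C_n$.

We show that $\mathcal D_n,\mathcal O_\Lambda\models q$ iff the machine halts from $(\sigma_0,n,0)$.

**The machine halts.** Let $(m_{1,i},m_{2,i})$, $0\le i\le h$, be the counter values along the halting run. Let $\rho$ be the path query $y_0\sim_1y_1\sim_1\dots\sim_1y_h$ with the atoms $C_{j,\mathrm{col}(m_{j,i})}(y_i)$ for $j=1,2$ and all $i$. For either $j$, the map $y_i\mapsto c_{j,m_{j,i}}$ extends to a match of $\rho$ in $\mathcal C_n$, and it sends $y_0$ to $b_j$. Put
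$$\chi=L_{u_0}(u_0)\wedge s(u_0,u_1)\wedge L_{u_1}(u_1)\wedge t(u_0,y_0)\wedge\rho.$$
By CI 2, $b_1$ or $b_2$ satisfies $P$ in every model of $\mathcal D_n$ and $\mathcal O$. Hence $\mathcal O$ implies the TGD $\mathcal D_n\to\chi$ with empty frontier. Its body and head are trees, so it is in $\mathcal O_\Lambda$.

Now consider a match of $\chi$ in a model of $\mathcal O$, and let $d_0,d_1$ be the images of $u_0,u_1$. By CIs 4 and 5, the image of $y_0$ does not satisfy $N_{\sigma_0}$. By CI 3, $d_0$ satisfies $F_0$ or $F_1$.

In the first case, map all of $V_0$ to $d_0$, map $u_1$ to $d_1$, and map the rest of $V_1$ to the witnesses provided by $F_0$. In the second case, map all of $V_1$ to $d_1$, map $u_0$ to $d_0$, and map the rest of $V_0$ to the witnesses provided by $F_1$. Either way we obtain a match of $q$ with $u_i\mapsto d_i$.

Let $q^-$ be $q$ without the atom $s(u_0,u_1)$. We have shown that $\mathcal O$ implies $\chi\to q^-$ with frontier $\{u_0,u_1\}$. By the choice of $G$, this TGD is in $\Lambda$. The two TGDs together derive $q$ from $\mathcal D_n$.

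**The machine does not halt.** For $i\in\{0,1\}$, let $\mathcal S_i$ be the star obtained from $q$ by identifying all variables in $V_i$. Its *anchor* is the image of $u_0$, and the anchor satisfies $F_i$. For $j\in\{1,2\}$, let $\mathcal M_j$ be the disjoint union of $\mathcal C_n$ and $\mathcal S_{j-1}$, with an added $t$-edge from the anchor to $b_j$.

Both $\mathcal M_j$ are models of $\mathcal D_n$ and $\mathcal O$. CI 1 holds by construction. CI 2 holds because $b_j$ satisfies $P$, and CI 3 because only the anchor has a $t$-successor. CIs 4 and 5 hold because all $N_\sigma$ are empty.

It follows that every stage $\mathcal J$ of the chase of $\mathcal D_n$ with $\mathcal O_\Lambda$ has homomorphisms $g_j\colon\mathcal J\to\mathcal M_j$ for $j=1,2$, and that no TGD with head $\bot$ becomes applicable. For distinct vertices $u,v$, the concept names $L_u$ and $L_v$ are disjoint in at least one $\mathcal M_j$. So every match of $q$ in $\mathcal J$ is injective.

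**Claim.** Every stage $\mathcal J$ extends to a model $\mathcal J^+$ of $\mathcal O$ in which no new $s$-fact or $L_v$-fact involves an element of $\mathcal J$.

Chase $\mathcal J$ with CI 1, which is a set of TGDs, and call the result $\mathcal K$. This adds no $s$-facts or $L_v$-facts, and both $g_j$ extend to $\mathcal K$. Let an element $d$ of $\mathcal K$ satisfy $N_\sigma$ iff $g_1(d)=c_{1,m_1}$ and $g_2(d)=c_{2,m_2}$ for a configuration $(\sigma,m_1,m_2)$ that is reachable from $(\sigma_0,n,0)$. Finally, for each element $d$ of $\mathcal K$, add a fresh copy of $\mathcal S_0$ with a $t$-edge from its anchor to $d$. This defines $\mathcal J^+$. We check the CIs.

- CI 1 holds by construction.
- CI 2 holds because all elements of $\mathcal K$ satisfy $P$, and no other element has an $e$-successor.
- For CI 3, the new anchors satisfy $F_0$. Every other $t$-edge lies in $\mathcal K$. Its target is mapped by $g_j$ to $b_j$ for both $j$, and hence satisfies $N_{\sigma_0}$.
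- For CI 4, let $d$ satisfy the left-hand side, with $g_j(d)=c_{j,m_j}$. Let $d\sim_1d'$, where $d'$ satisfies $C_{1,\gamma_1'}\sqcap C_{2,\gamma_2'}$. Then $g_j(d')=c_{j,m_j'}$ with $|m_j-m_j'|\le1$, and $\gamma_j=\mathrm{col}(m_j)$ and $\gamma_j'=\mathrm{col}(m_j')$. By $(\dagger)$, the configuration $(\sigma',m_1',m_2')$ is reachable, so $d'$ satisfies $N_{\sigma'}$.
- CI 5 holds because the machine does not halt.

This proves the claim.

Suppose that $\mathcal J_i$ is the first stage that has a match $\mu$ of $q$. Clearly $i>0$. If $\mu$ used only elements created in step $i$, then by injectivity $G$ would be a subgraph of a head. This is impossible, as heads have treewidth $(\ell',k')$. So $\mu$ uses an element of $\mathcal J_{i-1}$.

The model $\mathcal J_{i-1}^+$ satisfies the TGD applied in step $i$. Hence there is a homomorphism $\mathcal J_i\to\mathcal J_{i-1}^+$ that fixes $\mathcal J_{i-1}$. Composing it with $\mu$ gives a match of $q$ in $\mathcal J_{i-1}^+$ that uses an element of $\mathcal J_{i-1}$. Since $q$ is connected by $s$-atoms, the claim implies that this is a match in $\mathcal J_{i-1}$ itself. This contradicts the choice of $i$. Therefore $\mathcal D_n,\mathcal O_\Lambda\not\models q$. ∎

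**Repeating the guard in the head.** For $\ell'=1$ and $k'\ge4$, let $G$ instead consist of $k'$ four-cycles that share exactly the edge $\{u_0,u_1\}$. This graph is bipartite and 2-connected, and it has more than $k'$ vertices. It thus does not have treewidth $(1,k')$, and the non-halting case is unchanged. In the halting case, replace $\chi\to q^-$ with one TGD per four-cycle, whose head is the restriction of $q$ to that cycle. Each of these heads has four variables and contains the guard $s(u_0,u_1)$.
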